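# Features or Model Updates? The Minimax Uplink Cost of Federated Learning for VQ-Based Semantic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated training of a semantic communication module can spend its uplink on model updates or on compact features of images. We determine what any use of the uplink can achieve. Suppose that $K$ clients each hold $m$ images in the unit ball of $\mathbb R^d$ and together send $B$ bits, with unrestricted interaction. The goal is a codec for a given discrete noisy link, with a vector quantization (VQ) codebook or a neural decoder whose last layer is dense. If $d$ is at least logarithmic in the other parameters and $B$ exceeds $d$ by a polylogarithmic factor, the minimax excess distortion is

$$\frac1{\sqrt{Km}}+\frac1{\sqrt{\max\{B,m\}}}+\frac d{Bm}$$

up to logarithmic factors. It is attained either by one client training alone or by a hybrid protocol, which learns the encoder from quantized features and the last decoder layer from a few model updates. Each kind of upload on its own can need about $\sqrt d$ times as many bits as the hybrid. We also show that $b$-bit features leave an excess distortion of order $1/b$ in high dimension, again up to logarithmic factors, even with polynomially many images.

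**Index Terms.** Semantic communication, federated learning, vector quantization, minimax rate, communication complexity.

## I. Introduction

A digital semantic communication system maps an image to a sequence of constellation points and reconstructs it from the detected symbols [2]. Its encoder and decoder are learned from data. When the data belong to many agents, training is coordinated by a parameter server (PS), and the uplink to the PS becomes the limiting resource.

Huh, Kim and Choi [1] proposed to divide this resource between two kinds of messages. In their FedSFR algorithm, some clients send compressed model updates and others send feature vectors, from which the PS refines the model. They report experimental gains, and their analysis concerns the gradient norm along the iterates. It leaves three questions open. How close to the best codec can one get with $B$ uplink bits? Is mixing the two kinds of messages ever necessary? How short can a useful feature be?

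We answer these questions up to logarithmic factors. Table I gives the cost of excess distortion $\epsilon$ when collaboration is both needed and sufficient, that is, when $m\ll\epsilon^{-2}\ll Km$.

**Table I. Uplink bits for excess distortion $\epsilon$ in high dimension.**

| Messages | Bits |
|---|---|
| Unrestricted (attained by a hybrid) | $\tilde\Theta\big(\epsilon^{-2}+d+d/(m\epsilon)\big)$ |
| Features of single images only | $\tilde\Theta\big(\epsilon^{-2}+d/\epsilon\big)$ |
| Model-sized uploads only | $\tilde\Omega\big(\epsilon^{-2}+d/(m\epsilon^2)\big)$ |

### A. Related Works

*1) Hybrid Federated Training:* Building on FedSFR, the authors of [3] assign the model and feature roles by a bandit rule and control the direction of the server update. Neither [1] nor [3] bounds the distance to the optimal distortion or gives a converse.

*2) Quantizer Design and Distributed Clustering:* With $n$ centrally available samples, the minimax excess distortion of a fixed-size codebook is of order $n^{-1/2}$ [4]. Noisy channels are treated in [5], and the dependence on the codebook size in [6]. Combining sampling with the reduction to $O(1/\epsilon)$ principal components in [7] costs $\tilde O(\epsilon^{-3}+d/\epsilon)$ bits. We lower the first term to $\epsilon^{-2}$ and the second to $d+d/(m\epsilon)$. Distributed coresets [8] give a stronger guarantee, a multiplicative approximation of the cost of every codebook, and in high dimension such a summary takes about $d/\epsilon^2$ bits [9].

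*3) Learning under Communication Constraints:* Interactive lower bounds are known for mean estimation [10] and correlation detection [11]. Our converse follows their combination of the rectangle property with strong data processing, and our term $d/(Bm)$ is the mean-estimation phenomenon of [10]. The authors of [12] determine the one-shot rate for the class of all Lipschitz nonconvex losses. Their lower bound chooses the loss adversarially, so it does not apply to reconstruction error. Our hard sources hide a direction in a Gaussian, an idea used in [13].

### B. Contributions

- We give a hybrid protocol whose feature traffic is $\tilde O(\epsilon^{-2})$ bits. This is polylogarithmic per training image on average. The guarantee holds for every source and link, and is polynomial in the decoder's width and hidden size (Theorem 1).
- We prove a matching converse for all interactive protocols and every nondegenerate link (Theorem 2). It separates the hybrid from both pure strategies (Corollary 1).
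- We determine the distortion floor caused by short features (Theorem 3).

These results concern information only. Computation and the downlink are free, the encoder is unrestricted, and no privacy guarantee is claimed. The rates are sharp in $(K,m,B,d)$, but we do not claim sharpness in the size of the architecture.

## II. System Model

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive constants that may change between occurrences.

### A. Image Semantic Communication

An image $X$ has an unknown law $P$ on the unit ball of $\mathbb R^d$. The semantic link is a known channel with finite input and output sets. An input may be, for example, an entire sequence of QAM symbols. A possibly randomized encoder $f$ selects the input, and the receiver observes the output $Y$.

A *model* $w=(\psi,U)$ reconstructs the image as $U\psi(Y)$. The hidden layers $\psi$ belong to a set $\Psi$ of at most $2^D$ maps into the unit ball of $\mathbb R^k$, such as the networks whose weights occupy $D$ bits. The last layer is any $U\in\mathbb R^{d\times k}$ with $\|U\|\le\Gamma$, where $\Gamma\ge1$. Taking $\psi$ to be the one-hot map and $\Gamma=\sqrt k$ gives channel-optimized VQ with $k$ codewords. On a noiseless link this is $k$-means.

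Define $F(f,w)=\mathbb E\|X-U\psi(Y)\|^2-\mathbb E\|X\|^2$. For a channel input $i$, put

$$\bar\psi_i=\mathbb E[\psi(Y)\mid i],\qquad A_i=\mathbb E[\psi(Y)\psi(Y)^{\mathsf T}\mid i],\qquad \beta_i=\operatorname{tr}(U^{\mathsf T}UA_i).$$

The best encoder for $w$ picks a minimizing input in

$$\phi_w(x)=\min_i\{\beta_i-2\langle U\bar\psi_i,x\rangle\}.\tag{1}$$

Hence $F(w):=\min_fF(f,w)=\mathbb E\phi_w(X)$. The *excess distortion* is $\Delta(w)=F(w)-F^*$, where $F^*=\min_wF(w)$. The function $\phi_w$ is $2\Gamma$-Lipschitz, with $0\le\phi_w(0)\le\Gamma^2$. The choice $U=0$ has $\Delta\le1$.

### B. Federated Learning

Each of $K$ clients holds $m$ images, all drawn independently from $P$. All parties share random seeds. The PS repeatedly polls a client, chosen from the transcript so far. That client returns a bit computed from its data, the transcript and the seeds. After at most $B$ bits the PS outputs a model $\hat w$. We study

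$$\mathcal E(K,m,B)=\inf_{\text{protocols}}\ \sup_P\ \mathbb E\,\Delta(\hat w).$$

A *feature* is a message computed from one image, the transcript and the seeds. A *feature protocol* sends only features, so it is a protocol for $Km$ clients with one image each. In a *model-upload protocol*, each participating client sends at least $\eta d$ bits of arbitrary content, for a fixed $\eta>0$. This covers model updates sparsified by a constant ratio. Outputs of a locally trained encoder, as in [1], depend on many images and count as general messages.

## III. Proposed Hybrid Algorithm

The algorithm has a resolution parameter $R$, a power of two. Its *levels* are $r=1,2,4,\dots,R$. Put $\ell=\log(4dR)$. In this section and Appendices A–C, constants are absolute and $\tilde O(\cdot)$ hides a fixed polynomial in $k,D,\Gamma,\ell$.

We aim at excess distortion $\tilde O(1/R)$. We may therefore assume $R\ge C(k+D+\Gamma)\ell^4$ for a large $C$, since otherwise $U=0$ suffices. An event is *likely* if it fails with probability at most $e^{-c\ell^2}$. An intersection of $e^{O(\ell)}$ likely events is likely.

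### A. Algorithm Description

*Stochastic rounding* with step $a$ moves a number $x$ to a neighboring multiple of $a$, without bias. The error is at most $a$ and has variance at most $\min\{a^2,a|x|\}$. The integer multiplier has expected absolute value $|x|/a$. Coordinates are rounded independently.

At level $r$, an integer vector whose 1-norm exceeds $\ell^2r$ is replaced by zero. All rounded vectors have dimension at most $R^2$, so listing signed coordinates with multiplicity takes $O(\ell^3r)$ bits, as in [14]. The expected 1-norm will always be at most $5r\sqrt\ell$. By Bernstein's inequality, it is likely that no replacement occurs.

Every upload below uses fresh images.

*Step 1 (learning a feature map).* Start with $Z_1=X$. At level $r$, let $q=R^2/r$ and draw a public matrix $G_r$ with $q$ rows and independent $\mathcal N(0,1/q)$ entries. Set

$$S_r=G_rZ_r\,\mathbf 1\{\|G_rZ_r\|^2\le(1+1/\ell)\|Z_r\|^2\}.$$

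For $q$ images, the clients upload $S_r$, stochastically rounded with step $\sqrt q/r$. The PS stacks the uploads as rows and broadcasts the matrix $V_r$ of the top $r$ right singular vectors. This defines

$$X'_r=V_r^{\mathsf T}S_r,\qquad Z_{2r}=S_r-V_rV_r^{\mathsf T}S_r.$$

At the last level $q=r$, so $Z_{2R}=0$. The feature vector $X'=(X'_1,X'_2,X'_4,\dots,X'_R)$ has dimension $d'=2R-1$.

*Step 2 (learning a codec for the features).* For $x\in\mathbb R^{d'}$, obtain $x^{(r)}$ by stochastically rounding each coordinate $t\le r^2$ with step $\sqrt t/r$ and setting the others to zero. At level $r$, the clients upload $(X'^{(r)},X'^{(r/2)})$ for $n_r=\tilde O(r)$ batches of $(R/r)^2$ images. At level one they upload only $X'^{(1)}$. As described in Section III-B, the PS selects a model $\hat w'=(\psi,U')$ for the source $X'$. Let $f$ be its best encoder, viewed as a function of $X$.

*Step 3 (model update).* The clients upload $A_{f(X)}$ for $R^2$ images, with average $\hat A$. Then $\lceil R/m\rceil$ reserved clients upload their local sums of $X\bar\psi_{f(X)}^{\mathsf T}$, covering $R$ images in total, with per-image average $\hat T$. Up to a factor $-2$, each sum is the gradient of the local loss in $U$ at $U=0$. Entries are sent with precision $(dR)^{-2}$. With $\lambda=k\ell/R$ and $\bar A=\hat A+2\lambda I$, the PS outputs $\psi$ and

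$$\hat U\in\arg\min_{\|U\|\le\Gamma}\ \operatorname{tr}(U\bar AU^{\mathsf T})-2\langle U,\hat T\rangle.\tag{2}$$

The next lemma summarizes Step 1. Expectations in it are over a new image, and $Q_t$ projects onto coordinates $t,\dots,d'$.

**Lemma 1.** *Always $\|X'\|\le3$. For some $\epsilon_0=\tilde O(1/R)$ and $\theta=\tilde O(1)$, it is likely that*

$$\big|\,\|\mathbb E[\varphi X']\|^2-\|\mathbb E[\varphi X]\|^2\big|\le\epsilon_0\,\mathbb E\varphi^2\quad\text{for all real random variables }\varphi\in L^2,\tag{3}$$

$$\|Q_t\,\mathbb E[X'X'^{\mathsf T}]\,Q_t\|\le\theta/t\quad\text{for all }t.\tag{4}$$

*Proof:* See Appendix A. ∎

### B. Learning from Short Features

Write $F'$, $F'^*$ and $\Delta'$ for the quantities of Section II-A with source $X'$ and last layers in $\mathbb R^{d'\times k}$. Most features can be short because a good decoder puts little energy on late coordinates. We measure this in the norm

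$$\|a\|_*^2=\sum_tt\,a_t^2=\sum_t\|Q_ta\|^2.$$

**Lemma 2.** *Under (4), every model $w=(\psi,U)$ for $X'$, used with its best encoder, satisfies*

$$\mathbb E\|U\psi(Y)\|_*^2\le2d'\Delta'(w)+4k\theta(1+\log d').$$

*Proof:* Let $v_t=\mathbb E\|Q_tU\psi(Y)\|^2$. The range of $Q_tU$ has dimension at most $k$. By (4), the projection of $X'$ onto it has second moment at most $k\theta/t$. The model $(\psi,(I-Q_t)U)$ is admissible, so Cauchy–Schwarz gives

$$F'(w)\ge F'^*+v_t-2\sqrt{v_tk\theta/t}\ge F'^*+v_t/2-2k\theta/t.$$

Thus $v_t\le2\Delta'(w)+4k\theta/t$. Sum over $t$. ∎

The PS estimates $F'(w)$ as follows. Factor $U=\bar UH$, where $H$ is $k\times k$ and the columns of $\bar U$ are orthonormal for $\|\cdot\|_*$. Put $\alpha_i=H\bar\psi_i$, so that $\|\alpha_i\|=\|U\bar\psi_i\|_*$. Let $\tilde\alpha_i,\tilde\beta_i$ be the values of $\alpha_i,\beta_i$ after the entries of $H$ and $U^{\mathsf T}U$ are rounded to the nearest multiples of $R^{-6}$. Obtain $\bar U^{(r)}$ by stochastically rounding each column of $\bar U$ with step $1/r$. With $\tau_r=\sqrt k\,\ell^2/r$, define

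$$\phi_w^{(r)}=\min_i\big\{\tilde\beta_i-2\langle\tilde\alpha_i,\bar U^{(r)\mathsf T}x^{(r)}\rangle+2\tau_r\|\tilde\alpha_i\|\big\}.\tag{5}$$

The last term makes each score an overestimate. The error of the minimum is then controlled by the input that the true encoder selects, which is the one that Lemma 2 constrains.

Set $g_1=\phi_w^{(1)}$ and $g_r=\phi_w^{(r)}-\phi_w^{(r/2)}$. As a function of the uploaded pair, $g_r$ is determined by $\psi$, two rounded $k\times k$ matrices with entries at most $R^2$, and $\bar U^{(r)},\bar U^{(r/2)}$. It therefore lies in a fixed finite set $\mathcal G_r$ with $\log|\mathcal G_r|=\tilde O(r)$.

Take $n_r=\lceil8(\log|\mathcal G_r|+\ell^2)\rceil$, and let $\hat\mu_r(g)$ be the median of the $n_r$ batch averages of $g$. The estimate is

$$\hat F(w)=\sum_r\mathbb E_{\bar U}\,\hat\mu_r(g_r),$$

where $\mathbb E_{\bar U}$ averages over the rounding of $\bar U$. This combines multilevel Monte Carlo [15] with the median of means [16]. The PS minimizes $\hat F$ over a finite net of models, fine enough to contain one with $\Delta'\le1/R$ for every source in the ball of radius 3.

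**Lemma 3.** *Given (4), it is likely that the minimizer $\hat w'$ satisfies $\Delta'(\hat w')=\tilde O(1/R)$.*

*Proof:* See Appendix B. ∎

### C. From Feature Distortion to Image Distortion

The error in reconstructing $X'$ across the link is a valid surrogate for the image error, once the last layer is refitted. The following statement extends the cost-preservation principle of [7] to our decoders.

**Proposition 1.** *Under (3), every encoder $f$ and every $\psi\in\Psi$ satisfy*

$$\Big|\min_{\|U\|\le\Gamma}F(f,(\psi,U))-\min_{\|U'\|\le\Gamma}F'(f,(\psi,U'))\Big|\le k\epsilon_0.$$

*In particular, $|F^*-F'^*|\le k\epsilon_0$.*

*Proof:* Let $A=\mathbb E[\psi(Y)\psi(Y)^{\mathsf T}]$, $T=\mathbb E[X\psi(Y)^{\mathsf T}]$ and $T'=\mathbb E[X'\psi(Y)^{\mathsf T}]$. Then

$$F(f,(\psi,U))=\operatorname{tr}(UAU^{\mathsf T})-2\langle U,T\rangle,\tag{6}$$

and likewise for $F'$. Taking $\varphi=\langle a,\psi(Y)\rangle$ in (3) gives $\|T'a\|^2\le\|Ta\|^2+\epsilon_0\|A^{1/2}a\|^2$ for all $a$. Hence $T'=O_1T+\sqrt{\epsilon_0}\,O_2A^{1/2}$ for some contraction $[O_1\ O_2]$.

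Given $U'$, put $U=O_1^{\mathsf T}U'$ and $U_2=O_2^{\mathsf T}U'$. Then $U^{\mathsf T}U+U_2^{\mathsf T}U_2\preceq U'^{\mathsf T}U'$, so $U$ is admissible and

$$F'(f,(\psi,U'))-F(f,(\psi,U))\ge\|U_2A^{1/2}\|_F^2-2\sqrt{k\epsilon_0}\,\|U_2A^{1/2}\|_F\ge-k\epsilon_0.$$

Exchanging $X$ and $X'$ gives the other direction. By (1), access to $X$ does not improve the best encoder for $X'$, so the last claim follows. ∎

## IV. Minimax Analysis

**Theorem 1.** *For every source and link, the algorithm achieves $\mathbb E\Delta(\hat w)=\tilde O(1/R)$ with $\tilde O(R^2)$ images and $\tilde O(R^2+d\lceil R/m\rceil)$ uplink bits. A variant achieves the same accuracy using only features of at most $\tilde O(R)$ bits per image, with $\tilde O(R^2+dR)$ images and bits in total.*

*Proof:* See Appendix C. ∎

The variant also applies to arbitrary non-IID local datasets. The PS samples images uniformly with replacement from their union, and $P$ is the pooled empirical law.

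From now on the link and the architecture are fixed, and constants may depend on them. The converse needs one assumption.

**Assumption 1.** *(a) For some $\psi\in\Psi$, the vectors $\bar\psi_i$ are not all equal. (b) For some $\psi\in\Psi$ and some $u_0$ with $\|u_0\|\le\Gamma$, we have $\langle u_0,\psi(y)\rangle=1$ for all outputs $y$.*

Part (a) says that the decoder can notice the channel input, and part (b) that it can output a constant. For a VQ codebook, both hold whenever the link has positive capacity.

**Theorem 2.** *Let $L=\log(4KmBd)$ and*

$$\mathcal R=\frac1{\sqrt{Km}}+\frac1{\sqrt{\max\{B,m\}}}+\frac d{Bm}.$$

*Under Assumption 1, there is a constant $C$ with the following properties.*

1. *If $B\ge CL^Cd$, then $\mathcal E(K,m,B)\le CL^C\,\mathcal R$.*
2. *If $CL\le d\le B$, then $\mathcal E(K,m,B)\ge\mathcal R/(CL^3)$.*
3. *If $1\le B\le d/C$, then $\mathcal E(K,m,B)\ge1/4$.*

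*Proof:* See Appendix D. ∎

The middle term says that, up to logarithms, one uplink bit is worth at most one training image beyond what a single client already has. In particular, when $B\le m$, collaboration gives no polynomial gain over local training. We do not determine the rate for $d<CL$.

Setting $m=1$ gives the rate for feature protocols. A model-upload protocol hears from at most $B/(\eta d)$ clients. Unpolled clients are exchangeable, so it can be simulated with that many clients, and part 2 applies with this value of $K$. These observations give Table I and the following separation.

**Corollary 1.** *Let $K=d$ and $m=\lceil\sqrt d\rceil$, with $d\to\infty$. Under Assumption 1, the hybrid algorithm reaches expected excess distortion $d^{-1/2}$ with $\tilde O(d)$ bits. Every feature protocol and every model-upload protocol needs $\tilde\Omega(d^{3/2})$ bits.*

Although its average feature is short, the algorithm uses some features of about $1/\epsilon$ bits. A feature protocol cannot avoid them.

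**Theorem 3.** *Consider feature protocols with $n$ images that send at most $b$ bits per image, with any amount of interaction. Let $L=\log(4nd)$. Under Assumption 1, if $d\ge C(b+L)$, their minimax excess distortion is at least*

$$\frac{c}{(b+L)L}.$$

*If also $n\ge2db$, it is at most $CL^C/b$.*

*Proof:* See Appendix E. ∎

## V. Conclusion

We determined, up to logarithmic factors, the uplink cost of learning a high-dimensional digital semantic codec. Features are an optimal way to learn how images should be encoded, and local aggregation makes the image-sized last layer cheaper to fit. This gives an information-theoretic justification for mixing the two kinds of uploads, as proposed in [1]. The sharp dependence on the decoder size, and the rates achievable with efficient computation, remain open.

## Appendix A: Proof of Lemma 1

We use two published inequalities.

**Matrix Freedman inequality [17].** Let $\Xi_t$ be symmetric $N\times N$ martingale differences with $\lambda_{\max}(\Xi_t)\le a$ and $\|\sum_t\mathbb E_{t-1}\Xi_t^2\|\le v$ almost surely. Then

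$$\Pr\Big\{\lambda_{\max}\Big(\sum_t\Xi_t\Big)\ge u\Big\}\le N\exp\Big(-\frac{u^2/2}{v+au/3}\Big).\tag{7}$$

This contains Bernstein's inequality, and it applies to rectangular matrices by symmetric dilation.

**Gaussian sample covariance [18].** Let $\hat\Sigma$ be the empirical second moment of $q$ independent $\mathcal N(0,\Sigma)$ vectors. For $u\ge1$, with probability at least $1-e^{-u}$,

$$\|\hat\Sigma-\Sigma\|\le Cu\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/q}+\operatorname{tr}\Sigma/q\big).\tag{8}$$

Each level multiplies the total squared norm of the extracted blocks and the residual by at most $1+1/\ell$. There are at most $1.5\ell$ levels, so $X'$, $S_r$ and $Z_r$ have norm at most 3. Write $\Sigma(Z)=\mathbb E[ZZ^{\mathsf T}]$.

*The residual is small.* Let $\mathsf S$ be the $q\times q$ matrix of unrounded sketches at level $r$, and let $\mathsf E$ be its rounding error. Each row has an integer encoding of expected 1-norm at most $3r$. By Gaussian tails, it is likely that all entries of $\mathsf S$ are at most $3\ell/\sqrt q$ in absolute value.

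Given such an $\mathsf S$, the entries of $\mathsf E$ are independent and centered, are bounded by $\sqrt q/r$, and have variance at most $3\ell/r$. By (7), it is likely that $\|\mathsf E\|=\tilde O(\sqrt{q/r})$. Since $\|\mathsf S\|_F^2\le9q$, the $(r+1)$-st singular value of $\mathsf S$ is at most $3\sqrt{q/r}$. Weyl's inequality then shows that every unit vector $v$ orthogonal to the columns of $V_r$ satisfies

$$\|\mathsf Sv\|\le3\sqrt{q/r}+2\|\mathsf E\|=\tilde O(\sqrt{q/r}).$$

Next let $\mu=\ell^2/q$. Given $G_r$, apply (7) to the outer products of the vectors $(\Sigma(S_r)+\mu I)^{-1/2}S_r$, whose squared norms are at most $9/\mu$. It is likely that their average is within $1/2$ of its mean, which gives $\Sigma(S_r)\preceq2\mathsf S^{\mathsf T}\mathsf S/q+\mu I$. As $q\ge r$, we obtain $\|\Sigma(Z_{2r})\|=\tilde O(1/r)$. Thus $\|\Sigma(Z_r)\|=\tilde O(1/r)$ at every level, the case $r=1$ being trivial.

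*The sketch is accurate.* For $\mathbb E\varphi^2\le1$, write $\mathcal K_Z(\varphi)=\|\mathbb E[\varphi Z]\|^2$. We have $\mathbb E[\varphi Z]=\Sigma(Z)^{1/2}a$ for some $\|a\|\le1$, and $\sup_\varphi\mathcal K_Z(\varphi)=\|\Sigma(Z)\|$. By (8) with $\Sigma=\Sigma(Z_r)$, it is likely that for all $\varphi$,

$$|\mathcal K_{G_rZ_r}-\mathcal K_{Z_r}|\le\|\Sigma^{1/2}(G_r^{\mathsf T}G_r-I)\Sigma^{1/2}\|=\tilde O\big((rq)^{-1/2}+1/q\big)=\tilde O(1/R).$$

For each image, the indicator in $S_r$ vanishes with probability at most $e^{-q/(8\ell^2)}$ over $G_r$. Since $q\ge\ell^4$, Cauchy–Schwarz and Markov's inequality make it likely that $\mathbb E\|S_r-G_rZ_r\|^2\le R^{-2}$. Hence $|\mathcal K_{S_r}-\mathcal K_{Z_r}|=\tilde O(1/R)$.

Now $\mathcal K_{S_r}=\mathcal K_{X'_r}+\mathcal K_{Z_{2r}}$, and summing over levels proves (3). We also get $\|\Sigma(X'_r)\|\le\|\Sigma(S_r)\|=\tilde O(1/r)$. Coordinates $t,\dots,d'$ lie in blocks with $r>t/2$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, and (4) follows. ∎

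## Appendix B: Proof of Lemma 3

Fix $x$ with $\|x\|\le3$ and a column $u$ of $\bar U$. By Cauchy–Schwarz, the integer encodings of $x^{(r)}$ and $u^{(r)}$ have expected 1-norm at most $3r\sqrt{1+\log d'}$. It is therefore likely that neither is replaced by zero.

Coordinates $t>r^2$ contribute at most $\|u\|_*\|x\|/r\le3/r$ to $|\langle u,x\rangle|$. For $t\le r^2$, let $\xi_t$ and $\zeta_t$ be the rounding errors of $u_t$ and $x_t$. The errors of the products are $\xi_tx_t+u_t\zeta_t+\xi_t\zeta_t$. They are independent, centered and bounded by $5/r$. Their variances sum to at most

$$r^{-2}\sum_t\big(x_t^2+tu_t^2+\sqrt t\,|u_tx_t|\big)\le13/r^2.$$

By Bernstein's inequality, it is likely that $\|\bar U^{(r)\mathsf T}x^{(r)}-\bar U^{\mathsf T}x\|\le\tau_r$.

On this event, removing the tildes in (5) changes each score by at most $1/R$. Without tildes, the $i$-th score exceeds the $i$-th score in (1) by an amount in $[0,4\tau_r\|\alpha_i\|]$. If $i(x)$ is the minimizer in (1), then

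$$|\phi_w^{(r)}-\phi_w(x)|\le4\tau_r\|\alpha_{i(x)}\|+1/R.$$

Off this event, all quantities are at most $R^{O(1)}$. Jensen's inequality gives $\mathbb E\|\alpha_{i(X')}\|^2\le\mathbb E\|U\psi(Y)\|_*^2$. Averaging over $X'$ and all roundings, Lemma 2 yields

$$\mathbb E\big(\phi_w^{(r)}-\phi_w(X')\big)^2\le\tilde O\big((1+R\Delta'(w))/r^2\big).\tag{9}$$

The same bound holds for $\mathbb Eg_r^2$. For $r=1$ we also use $|\phi_w|\le\Gamma^2+6\Gamma$.

For a fixed $g\in\mathcal G_r$, Chebyshev's inequality puts a batch average within $2(r/R)\sqrt{\mathbb Eg^2}$ of $\mathbb Eg$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-n_r/8}$. It is thus likely that the bound holds for all $r$ and all $g\in\mathcal G_r$ at once.

On that event, average over the rounding of $\bar U$ and use Jensen's inequality. The means telescope to $\mathbb E\phi_w^{(R)}$, whose distance from $F'(w)$ is controlled by (9). For all $w$ simultaneously,

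$$|\hat F(w)-F'(w)|\le\tilde O\Big(\frac{\sqrt{1+R\Delta'(w)}}R\Big)\le\frac{\Delta'(w)}2+\tilde O(1/R).$$

Comparing $\hat w'$ with a net point that has $\Delta'\le1/R$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

By Lemmas 1 and 3 and Proposition 1, it is likely that the pair $(f,\psi)$ from Step 2 satisfies

$$\min_UF(f,(\psi,U))\le F'(\hat w')+k\epsilon_0\le F^*+\tilde O(1/R).$$

Let $A,T$ be as in (6). By Hoeffding's inequality applied to each entry, it is likely that $A+\lambda I\preceq\bar A\preceq A+3\lambda I$. Replacing $A$ by $\bar A$ then changes (6) by at most $3\lambda k\Gamma^2=\tilde O(1/R)$.

Put $V=U\bar A^{1/2}$, $\Theta=T\bar A^{-1/2}$ and $\hat\Theta=\hat T\bar A^{-1/2}$. The modified objective is $\|V-\Theta\|_F^2$ up to a constant. Rule (2) selects the projection $\hat V$ of $\hat\Theta$ onto the convex set of admissible $V$. For every admissible $V$,

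$$\|\hat V-\Theta\|_F^2-\|V-\Theta\|_F^2\le2\langle\hat V-V,\hat\Theta-\Theta\rangle-\|\hat V-V\|_F^2\le\|\hat\Theta-\Theta\|_F^2.$$

With exact uploads,

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le\frac1R\,\mathbb E\big[\|X\|^2\|\bar A^{-1/2}\bar\psi_{f(X)}\|^2\big]\le\frac{\operatorname{tr}(\bar A^{-1}A)}R\le\frac kR.\tag{10}$$

Finite precision moves $\hat\Theta$ by at most $R^{-1/2}$ in Frobenius norm. The failure events contribute $O(\Gamma^2e^{-c\ell^2})$ to the expected excess. This proves the accuracy claim.

At level $r$, Steps 1 and 2 use $\tilde O(R^2/r)$ images with $\tilde O(r)$ bits each. Step 3 uses $R^2+R$ images and $\tilde O(R^2+d\lceil R/m\rceil)$ bits.

For the variant, estimate row $t$ of $T$ from its own $R$ images, each uploading $X_t\bar\psi_{f(X)}\in\mathbb R^k$. The variances of the rows are unchanged, so (10) still holds. ∎

## Appendix D: Proof of Theorem 2

All lower bounds are proved under a prior. We may therefore fix the seeds and assume that the protocol is deterministic.

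### 1) Information in a transcript

Let $P_v=(1+h_v)P_0$ for $v=1,\dots,N$, where $\mathbb E_0h_v=0$ and $|h_v|\le\delta\le1$. Let $\Pi$ be the transcript and $\Pi_v$ its law under $P_v$. Write $\mathbf X_j=(X_{j1},\dots,X_{jm})$ for the data of client $j$, and define

$$W_{vj}=\prod_{t=1}^m(1+h_v(X_{jt})),\qquad y_{vj}=\mathbb E_0[W_{vj}-1\mid\Pi],\qquad\chi=\frac1N\sum_{v,j}\mathbb E_0y_{vj}^2.$$

**Lemma 4.** *If $\chi\le1/64$, then $\frac1N\sum_v\mathrm{TV}(\Pi_0,\Pi_v)\le1/4$.*

*Proof:* Each event $\{\Pi=\pi\}$ is a product of events for the individual clients. Hence $d\Pi_v/d\Pi_0=\prod_j(1+y_{vj})$. Changing the law of only two clients $j\ne j'$ gives $\mathbb E_0(1+y_{vj})(1+y_{vj'})=1$. The centered variables $y_{v1},\dots,y_{vK}$ are thus orthogonal.

For real numbers $y_j\ge-1$,

$$\Big(1-\prod_j(1+y_j)\Big)_+\le\Big|\sum_jy_j\Big|+4\sum_jy_j^2.$$

This is trivial if $\sum_jy_j^2>1/4$. Otherwise it follows from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Taking expectations and averaging over $v$ bounds the mean total variation by $\sqrt\chi+4\chi\le1/4$. ∎

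**Lemma 5.** *Let $h=(h_1,\dots,h_N)$ and $\Lambda=\log(4KN)$. There are absolute constants $c,C$ such that $m\delta^2\Lambda\le c$ implies*

$$\chi\le\frac1{128}+\frac{CB\sigma^2}N,\qquad\text{where }\sigma^2=m\|\mathbb E_0hh^{\mathsf T}\|+N\delta^2\Lambda.$$

*If $h_1,\dots,h_N$ are independent under $P_0$, one may take $\sigma^2=m\delta^2$.*

*Proof:* Fix a client, drop the index $j$, and work under $P_0$. Stop the product defining $W_v$ when it first exceeds 2, and call the result $\bar W_v\in[0,4]$. Then $\bar W-\mathbf 1=\sum_t\xi_t$, where $\xi_t=\mathsf D_th(X_t)$ and $\mathsf D_t$ is diagonal, predictable and of norm at most 2. By Azuma's inequality, coordinate $v$ is stopped with probability at most $e^{-1/(8m\delta^2)}$. Therefore

$$\mathbb E(W_v-\bar W_v)^2\le16(e^{m\delta^2}-1)e^{-1/(8m\delta^2)}\le10^{-4}/K.$$

Let $\kappa=\|\mathbb Ehh^{\mathsf T}\|$. We have $\|\xi_t\|^2\le4N\delta^2$ and $\mathbb E_{t-1}\xi_t\xi_t^{\mathsf T}\preceq4\kappa I$. Apply (7) to $\xi_t\xi_t^{\mathsf T}-\mathbb E_{t-1}\xi_t\xi_t^{\mathsf T}$. It shows that the event $\mathcal T=\{\|\sum_t\xi_t\xi_t^{\mathsf T}\|\le C\sigma^2\}$ fails with probability at most $10^{-4}/K$.

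As in the self-normalized bounds of [19], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives

$$\mathbb E\exp\Big(\langle u,\bar W-\mathbf 1\rangle-\tfrac12\sum_t\langle u,\xi_t\rangle^2\Big)\le e^{2m\kappa\|u\|^2}\qquad(u\in\mathbb R^N).$$

Consequently $\zeta=\mathbf 1_{\mathcal T}(\bar W-\mathbf 1)$ satisfies

$$\log\mathbb Ee^{\langle u,\zeta\rangle}\le C\sigma^2\|u\|^2+\frac1K,\qquad\mathbb E(W_v-1-\zeta_v)^2\le\frac{0.002}K.\tag{11}$$

In the independent case, take $\zeta=\bar W-\mathbf 1$. Its coordinates are independent martingale sums with increments at most $2\delta$, so (11) holds with $\sigma^2=m\delta^2$.

Apply the Donsker–Varadhan inequality to the conditional law of $\mathbf X_j$ given $\Pi=\pi$. Optimizing over $u$ and averaging over $\pi$ gives

$$\mathbb E\|\mathbb E[\zeta\mid\Pi]\|^2\le C\sigma^2\big(I(\mathbf X_j;\Pi)+1/K\big).$$

The clients are independent, so $\sum_jI(\mathbf X_j;\Pi)\le H(\Pi)\le B$. Summing over $j$ and using the second part of (11) gives $\chi\le0.004+CB\sigma^2/N$. ∎

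### 2) Sources with a hidden direction

**Lemma 6.** *Under Assumption 1(a), there are $c_0,C_1>0$ with the following property. Suppose that*

$$2\le p\le d,\qquad C_1\log p\le s_0^2\le p/4,\qquad e^{-p/8}\le\delta\le1.$$

*Let $P_0=\mathcal N(0,I_p)$ and $\varrho=2\sqrt p$. Turn a sample $Z\in\mathbb R^p\subset\mathbb R^d$ into the image $X=(Z/\varrho)\mathbf 1\{\|Z\|\le\varrho\}$. There are $N=2^p$ centered functions $h_v$, with $|h_v|\le\delta$, such that:*

*(i) every $g\in L^2(P_0)$ satisfies*

$$\frac1N\sum_v(\mathbb E_0[gh_v])^2\le\delta^2\big(e^{-c_0s_0^2}(\mathbb E_0|g|)^2+e^{-p}\,\mathbb E_0g^2\big);\tag{12}$$

*(ii) every protocol with $\frac1N\sum_v\mathrm{TV}(\Pi_0,\Pi_v)\le1/4$ has expected excess distortion at least $c\delta/(s_0^2p)$, on average over $v$.*

*Proof:* By enlarging $C_1$, we may assume that $p$ and $s_0$ exceed any fixed constant. Projecting $U$ onto $\mathbb R^p$ cannot increase distortion, so we may take $d=p$.

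*An optimal Gaussian codec exists.* Consider the source $Z\sim\mathcal N(0,I_k)$, with no bound on $U$. Put $\pi_y=\Pr\{Y=y\}$, $\mu_y=\mathbb E[Z\mathbf 1\{Y=y\}]$ and $c_y=U\psi(y)$. Then

$$F=\sum_y\big(\pi_y\|c_y\|^2-2\langle\mu_y,c_y\rangle\big).$$

Each term is at least $-\mathbb E[\|Z\|^2\mathbf 1\{Y=y\}]$, which is bounded and tends to zero with $\pi_y$.

Take a minimizing sequence with $\psi$ fixed. By weak-* compactness of randomized encoders, the pairs $(\pi_y,\mu_y)$ converge along a subsequence to those of some encoder. For outputs with positive limiting probability, the $c_y$ are bounded, so they converge along a further subsequence. Their limits have the form $U\psi(y)$, because such tuples form a linear subspace. The other terms have nonnegative lower limits. Hence some $w^*=(\psi^*,U^*)$ attains the infimum.

*Its loss has a kink.* By Assumption 1(a), encoding the sign of $Z_1$ with two suitable inputs makes $T\ne0$ in (6). Taking $U$ to be a small positive multiple of $T$ gives $F<0$. If $\phi_{w^*}$ were affine, its mean would be $\phi_{w^*}(0)\ge0$. So $\phi_{w^*}$ is concave and piecewise affine but not affine, and its gradient jumps across some facet. Let $a$ be a unit normal of this facet, and put

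$$\omega(t)=\mathbb E[\phi_{w^*}(Z)\mid\langle a,Z\rangle=t]-\mathbb E\phi_{w^*}(Z).$$

This function is concave and Lipschitz. Its derivative jumps at the offset $t_0$ of the facet.

Let $\mathsf n$ be the standard normal density. The distributional derivative $\nu=(\omega\mathsf n)''$ is a finite signed measure with an atom at $t_0$. By dominated convergence, the average of $\int e^{\mathrm is(t-t_0)}d\nu(t)$ over $s\in[s_0,2s_0]$ tends to $\nu(\{t_0\})\ne0$ as $s_0\to\infty$. Also $\int e^{\mathrm ist}d\nu=-s^2\int e^{\mathrm ist}\omega\mathsf n\,dt$. We can therefore choose $s\in[s_0,2s_0]$ and a phase $\vartheta$ with

$$\int\omega(t)\cos(st+\vartheta)\,\mathsf n(t)\,dt\le-c/s_0^2.\tag{13}$$

For $v\in\{\pm p^{-1/2}\}^p$, define

$$h_v(z)=\frac\delta2\big(\cos(s\langle v,z\rangle+\vartheta)-e^{-s^2/2}\cos\vartheta\big).$$

*Proof of (i).* Let $\tau=s/\sqrt p\le1$. The average of $e^{\mathrm is\langle v,z\rangle}$ over $v$ is $J(z)=\prod_t\cos(\tau z_t)$.

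For small $\epsilon>0$ and any real $z'$, the set $\{z:|\sin(\tau(z-z'))|\le\epsilon\tau\}$ consists of intervals of length at most $\pi\epsilon$ whose centers are at least $\pi$ apart. Its Gaussian measure is at most $C\epsilon$. Fix an absolute $\epsilon$ with $2\sqrt{C\epsilon}\le1/e$. For every $z'\in\mathbb R^p$, except with probability $2^p(C\epsilon)^{p/2}\le e^{-p}$, at least half the coordinates of $Z$ avoid the corresponding sets. In that case

$$|J(Z-z')|\le\exp\Big(-\tfrac12\sum_t\sin^2(\tau(Z_t-z'_t))\Big)\le e^{-\epsilon^2s^2/4}.$$

Let $\tilde g=g-\mathbb E_0g$, and let $Z'$ be an independent copy of $Z$. The left side of (12) is at most $\frac{\delta^2}4\mathbb E_0[\tilde g(Z)\tilde g(Z')J(Z-Z')]$. Split this expectation according to whether $|J|\le e^{-\epsilon^2s^2/4}$. On the first part use $\mathbb E_0|\tilde g|\le2\mathbb E_0|g|$. On the second use $2|\tilde g(Z)\tilde g(Z')|\le\tilde g(Z)^2+\tilde g(Z')^2$. This gives (12) with $c_0=\epsilon^2/4$.

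*Proof of (ii).* Let $O_v:\mathbb R^k\to\mathbb R^p$ be an isometry with $O_va=v$, and put $w_v=(\psi^*,O_vU^*/\varrho)$. This model is admissible for large $p$. Every last layer has rank at most $k$, so rotation invariance and scaling show that $w_v$ minimizes $\mathbb E_0\phi_w(Z/\varrho)$. Moreover $\phi_{w_v}(z/\varrho)=\varrho^{-2}\phi_{w^*}(O_v^{\mathsf T}z)$. By (13),

$$\mathbb E_0[h_v(Z)\phi_{w_v}(Z/\varrho)]\le-\gamma,\qquad\gamma:=c\delta/(s_0^2p).$$

Since $P_0\{\|Z\|>\varrho\}\le e^{-p/2}$, replacing $Z/\varrho$ by $X$ changes any model's loss under $P_v$ by at most $2\Gamma e^{-p/4}\le\gamma/8$. The excess distortion of any $w$ under $P_v$ therefore satisfies

$$\Delta_v(w)\ge3\gamma/4+\mathbb E_0[h_v(Z)\phi_w(Z/\varrho)].$$

Apply (12) to $g=\phi_w(\cdot/\varrho)$, whose second moment is bounded by a constant. By Markov's inequality, the last expectation exceeds $\gamma/4$ in absolute value for at most a fraction $Cp^4(e^{-c_0s_0^2}+e^{-p})\le1/4$ of the indices $v$.

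Thus every model has $\Delta_v\ge\gamma/2$ for at least three quarters of the indices. The event $\{\Delta_v(\hat w)\ge\gamma/2\}$ has average probability at least $3/4$ under $\Pi_0$, and hence at least $1/2$ under $\Pi_v$. The average excess is at least $\gamma/4$. ∎

### 3) Completion of the proof

*Part 1.* Apply Theorem 1 with $R$ of order $\min\{\sqrt{Km},\sqrt B,Bm/d\}/(CL^C)$, or output $U=0$ if this is below one. This gives

$$\mathcal E\le CL^C\big((Km)^{-1/2}+B^{-1/2}+d/(Bm)\big),$$

which suffices when $B\ge m$. If $B<m$, one client simulates the algorithm on its own images, with $R$ of order $\sqrt m/(CL^C)$. It uploads the resulting model in $D+O(kdL)$ bits, which gives $\mathcal E\le CL^Cm^{-1/2}$.

*Part 2, first two terms.* Use Lemma 6 with $s_0^2=C_2L$ and $p=\lceil4s_0^2\rceil$, where $C_2$ is large. Its hypotheses hold for both choices of $\delta$ below when $d\ge CL$.

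First take $\delta^2=1/(8Km)$. The chi-squared divergence between the laws of all the data is at most $e^{1/8}-1$, so each total variation distance is below $1/4$. Hence $\mathcal E\ge cL^{-2}(Km)^{-1/2}$.

Next take $\delta^2=c/(L\max\{B,m\})$. By (12),

$$\|\mathbb E_0hh^{\mathsf T}\|\le N\delta^2(e^{-c_0s_0^2}+e^{-p})\le N\delta^2/m.$$

Since $\Lambda\le CL$, Lemma 5 gives $\chi\le1/128+CB\delta^2L\le1/64$. Lemmas 4 and 6 yield

$$\mathcal E\ge cL^{-5/2}\max\{B,m\}^{-1/2}.\tag{14}$$

*Part 2, third term.* Let $\rho^2=cd/(BmL)$, and draw $z$ uniformly from $\{\pm1\}^d$. Given $z$, let $\sqrt d\,X$ have independent $\pm1$ coordinates with means $\rho z_t$.

Fix $z$, take its source as $P_0$, and let the $d$ alternatives flip one coordinate of $z$. The corresponding functions $h_t$ are independent and bounded by $4\rho$. Since $B\ge d$, the independent case of Lemma 5 applies and gives $\chi\le1/64$. By Lemma 4, and after averaging over $z$,

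$$\sum_t\mathbb E\,\big|\mathbb E[z_t\mid\Pi,z_{-t}]\big|\le d/4.\tag{15}$$

Let $M$ be the orthogonal projection onto the range of $\hat U$, and put $u=(M-\operatorname{diag}M)z$. Then $\|u\|^2\le d$, and $u_t$ is a function of $(\Pi,z_{-t})$. By Cauchy–Schwarz and (15),

$$\mathbb E[z^{\mathsf T}Mz]=\mathbb E\operatorname{tr}M+\sum_t\mathbb E[z_tu_t]\le k+d/2.$$

Assumption 1(b) allows the decoder to output the mean of $X$, so $F^*\le-\rho^2$. Every reconstruction of $\hat w$ lies in the range of $M$, so for a new image $X$,

$$F(\hat w)\ge-\mathbb E_X\|MX\|^2\ge-\rho^2z^{\mathsf T}Mz/d-k/d.$$

Therefore $\mathcal E\ge\rho^2/2-2k/d$. If $\rho^2\ge8k/d$, this is at least $cd/(BmL)$. Otherwise $d/(Bm)\le C\sqrt{L/(Bm)}$, and (14) gives $\mathcal E\ge cL^{-3}d/(Bm)$.

*Part 3.* Let $P$ be a point mass at a uniformly random unit vector $x$. Assumption 1(b) gives $\Delta(\hat w)\ge1-\|Mx\|^2$. The protocol can produce at most $2^B$ projections $M$, each of rank at most $k$. For large $d$, each has $\Pr\{\|Mx\|^2\ge1/2\}\le e^{-cd}$ by concentration on the sphere. A union bound gives $\mathcal E\ge1/4$ when $B\le d/C$. ∎

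## Appendix E: Proof of Theorem 3

Treat each image as a client. Apply Lemma 6 with $\delta=1$, $s_0^2=C_2L$ and $p=b+\lceil4s_0^2\rceil$. Write $\{\Pi=\pi\}=\prod_j\mathcal A_j(\pi)$. Then $y_{vj}=\mathbb E_0[gh_v]$ for $g=\mathbf 1_{\mathcal A_j(\pi)}/P_0(\mathcal A_j(\pi))$. This function has $\mathbb E_0|g|=1$ and $\mathbb E_0g^2=1/P_0(\mathcal A_j(\pi))$.

Fix all samples other than the $j$-th. At most $2^b$ transcripts remain possible, and each has conditional probability $P_0(\mathcal A_j(\pi))$. Hence $\mathbb E_0[1/P_0(\mathcal A_j(\Pi))]\le2^b$. By (12),

$$\chi\le n\big(e^{-c_0s_0^2}+2^be^{-p}\big)\le1/64.$$

Lemmas 4 and 6 give excess distortion at least $c/(s_0^2p)\ge c/((b+L)L)$.

For the upper bound, use the variant in Theorem 1 with $R$ of order $b/(CL^C)$, or $U=0$ if this is below one. It sends at most $b$ bits per image and uses at most $b^2+db\le2db$ images. ∎

## References

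[1] Y. Huh, B. Kim and W. Choi, "Federated learning enhanced by feature reconstruction for semantic communication module updates of agents," arXiv:2508.03248.

[2] T.-Y. Tung, D. B. Kurka, M. Jankowski and D. Gündüz, "DeepJSCC-Q: Constellation constrained deep joint source-channel coding," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[3] Y. Chen, J. Bie, H. Qi and J. Wu, "Adaptive role assignment and controlled feature reconstruction for federated image semantic communication," arXiv:2610.15623.

[4] P. L. Bartlett, T. Linder and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Inf. Theory*, 1998.

[5] T. Linder, G. Lugosi and K. Zeger, "Empirical quantizer design in the presence of source noise or channel noise," *IEEE Trans. Inf. Theory*, 1997.

[6] Y. Cao, H. Qi and H. Wang, "Optimal rates for learning $k$-means," arXiv:2612.45100.

[7] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, "Dimensionality reduction for $k$-means clustering and low rank approximation," *STOC*, 2015.

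[8] V. Cohen-Addad, L. Wang, D. P. Woodruff and S. Zhou, "Distributed algorithms for Euclidean clustering," arXiv:2603.08615.

[9] X. Zhu, Y. Tian, L. Huang and Z. Huang, "Space complexity of Euclidean clustering," arXiv:2403.02971.

[10] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[11] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *COLT*, 2018.

[12] A. Sharifnassab, S. Salehkaleybar and S. J. Golestani, "Order optimal bounds for one-shot federated learning over non-convex loss functions," arXiv:2108.08677.

[13] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[14] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

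[15] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[16] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, 2019.

[17] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

[18] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

[19] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Ann. Appl. Probab.*, 2008.
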